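# THE OPTIMAL CURVATURE-FREE COMPLEXITY OF CONVEX COMPOSITE OPTIMIZATION ON HADAMARD MANIFOLDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many evaluations of the proximal mapping of a convex function $g$ are needed to minimize $f+g$ to accuracy $\varepsilon$, in the worst case over Hadamard manifolds. Here $f$ is convex, its gradient is bounded by $G$ and is $L$-Lipschitz, and a minimizer lies within distance $D$ of the initial point. For small $\varepsilon$, the answer is $\Theta(\sqrt L\,GD^2\varepsilon^{-3/2})$. Hence no method based on this mapping attains the Euclidean $O(1/\varepsilon)$ bound of the proximal gradient method independently of the curvature. The lower bound holds for randomized methods that know $f$ completely, on a three-dimensional manifold depending on $\varepsilon$. We also find the optimal order for every concave modulus of continuity of the gradient, for strongly convex $g$, and for metric projections.

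**Keywords.** Composite optimization; Hadamard manifolds; Oracle complexity; Proximal splitting; Warped products.

## 1. INTRODUCTION

Consider the problem

$$\min_{x\in\mathscr M}F(x):=f(x)+g(x),\tag{1.1}$$

where $\mathscr M$ is a finite-dimensional Hadamard manifold, $f$ is convex and continuously differentiable, and $g$ is proper, convex and lower semicontinuous. In $\mathbb R^n$, if $\nabla f$ is Lipschitz continuous, the proximal gradient method, which goes back to [15], finds an $\varepsilon$-solution in $O(1/\varepsilon)$ steps. Its accelerated versions need $O(1/\sqrt\varepsilon)$ steps [4, 21]. These are also the bounds for $g=0$, so a nonsmooth term costs nothing once its proximal mapping is available. The same principle holds for Hölder continuous gradients [22].

The Euclidean iteration has two different Riemannian extensions:

$$x_{k+1}\in\operatorname*{argmin}_{x\in\mathscr M}\Big\{\langle\operatorname{grad}f(x_k),\exp_{x_k}^{-1}x\rangle+\frac1{2\alpha}d^2(x_k,x)+g(x)\Big\}\tag{1.2}$$

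and

$$x_{k+1}=\operatorname{prox}_{\alpha g}\big(\exp_{x_k}(-\alpha\operatorname{grad}f(x_k))\big).\tag{1.3}$$

The subproblem in (1.2), studied in [18], need not be convex. Scheme (1.3) requires only the proximal mapping of $g$. It was analyzed by Feng et al. [13]. Bento and Santiago [6] combined it with a backtracking rule and proved, under coercivity, that its accumulation points are critical even when $\operatorname{grad}f$ is merely continuous. Their argument involves a geometric constant obtained by compactness and gives no rate.

The published rates for the objective values of (1.3) depend on the curvature. Suppose that the sectional curvature is at least $-\kappa^2$ and that $\operatorname{grad}f$ is $L$-Lipschitz and bounded by $G$. Bergmann et al. [7, Theorem 4.6] obtained $O((1+\kappa G/L)LD^2/\varepsilon)$ iterations, where $D$ is the diameter of the initial sublevel set. The same geometric factor appears in the linear rate of projected gradient descent in [17, Proposition 6]. Bounds for the step lengths of projected gradient methods are given in [14]. In contrast, the proximal point method for a single function has an $O(1/\varepsilon)$ bound on every Hadamard manifold [5]. This raises the question of whether a sharper analysis, another linesearch, or a different splitting such as those in [1, 8] can remove the curvature from the composite bound.

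We show that no method can do so, and we determine the best possible curvature-free bound. As in [6], Lipschitz continuity of the gradient is not required. Assume that $\operatorname{grad}f$ is bounded by $G$ and has a concave modulus of continuity $\omega$, and that a minimizer lies within distance $D$ of $x_0$. Define $\ell$ by $\ell\,\omega(\ell)=\varepsilon$. For small $\varepsilon$, Theorem 5.2 shows that the optimal worst-case number of proximal evaluations of $g$ is, up to absolute constants,

$$\frac{GD^2}{\varepsilon\,\ell}.$$

For $\omega(t)=Lt$, this is $\sqrt L\,GD^2\varepsilon^{-3/2}$, and the order remains the same when gradient evaluations of $f$ are also counted. If, in addition, $g$ is $\mu$-strongly convex and $\mu/L$ is small, the optimal number of proximal evaluations has order $\sqrt L\,G/(\mu\sqrt\varepsilon)$. Thus there is no curvature-free linear rate in that case.

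The main contribution is the lower bound. We use the oracle framework of [20]. The idea of hiding a minimizer among the exponentially many directions of a negatively curved space comes from [11, 12, 16]; see also [10]. Those works concern first-order oracles for one function. Here we must also defeat proximal queries with arbitrarily large parameter, one of which would solve the problem if $f=0$. For this purpose we build a warped product, in the sense of Bishop and O'Neill [9], whose warping function is constant along the gradient lines of $f$.

The upper bound is attained by the known backward–backward method [1, 3]. Its analysis balances a bias of order $\alpha^2$ against $1/(\alpha N)$ in the Lipschitz case, a device familiar from Euclidean incremental methods [19].

Section 2 fixes the notation and the oracle model. Section 3 presents the method and its upper bounds. Section 4 constructs the hard problems, and Section 5 proves the main theorems. Section 6 concludes.

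## 2. PRELIMINARIES

### 2.1. Notations.

We write $d$ for the Riemannian distance and $\mathscr P_{x,y}$ for parallel transport along the geodesic from $x$ to $y$. Convexity always means geodesic convexity. A function is convex if it is convex along all sufficiently short geodesic segments near each point. The function $d(\cdot,x)$ is convex, and $\frac12d^2(\cdot,x)$ is $1$-strongly convex.

Let $\varphi$ be proper, lower semicontinuous and $\mu$-strongly convex, with $\mu\ge0$. For $\alpha>0$, the point

$$y=\operatorname{prox}_{\alpha\varphi}(x):=\operatorname*{argmin}_{z\in\mathscr M}\Big\{\varphi(z)+\frac1{2\alpha}d^2(z,x)\Big\}$$

is well defined and satisfies

$$\alpha^{-1}\exp_y^{-1}x\in\partial\varphi(y).\tag{2.1}$$

Strong convexity of the subproblem gives, for every $z\in\mathscr M$,

$$\varphi(y)+\frac{d^2(x,y)}{2\alpha}+\frac{(1+\alpha\mu)\,d^2(y,z)}{2\alpha}\le\varphi(z)+\frac{d^2(x,z)}{2\alpha}.\tag{2.2}$$

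The mapping $\operatorname{prox}_{\alpha\varphi}$ is nonexpansive. For these standard facts, see [2, 5].

### 2.2. The problem class and the oracle.

Throughout, $\omega:[0,\infty)\to[0,\infty)$ is continuous, concave and nondecreasing, and vanishes exactly at $0$. In particular, $\omega(t)/t$ is nonincreasing. Let $\mathscr F(\omega,G)$ be the class of convex $C^1$ functions on $\mathscr M$ such that

$$\|\operatorname{grad}f(x)\|\le G,\qquad\|\operatorname{grad}f(y)-\mathscr P_{x,y}\operatorname{grad}f(x)\|\le\omega(d(x,y))\qquad\forall x,y\in\mathscr M.$$

Given $\varepsilon,G,D>0$, we define $\ell$ and $T$ by

$$\ell\,\omega(\ell)=\varepsilon,\qquad T:=\frac{GD^2}{\varepsilon\ell}.\tag{2.3}$$

For fixed $\mathscr M$, $f$ and $x_0$, a proper convex lower semicontinuous function $g$ is *admissible* if $F$ has a minimizer $x^*$ with $d(x_0,x^*)\le D$. An *$\varepsilon$-solution* is a point $x$ with $F(x)\le F^*+\varepsilon$, where $F^*=F(x^*)$.

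**Definition 2.1.** An *oracle call* is a pair $(\hat x,\alpha)\in\mathscr M\times(0,\infty)$. Its answer consists of $y=\operatorname{prox}_{\alpha g}(\hat x)$ and the values and subdifferentials of $g$ at $\hat x$ and $y$. A *method* chooses each call, and finally an output, as a function of the previous answers. It may be randomized, with the usual measurability convention. It may depend arbitrarily on $\mathscr M$, $f$, $x_0$ and the parameters, but it accesses $g$ only through the oracle.

**Definition 2.2.** The *curvature-free complexity* $N(\varepsilon)$ is the least integer $N$ with the following property. For every finite-dimensional Hadamard manifold, every $x_0$ and every $f\in\mathscr F(\omega,G)$, there is a method making at most $N$ calls which, for each admissible $g$, outputs an $\varepsilon$-solution with probability at least $1/2$.

The model includes (1.3) with any stepsizes or extrapolation. It includes the backtracking method of [6], with one call per trial point, and splittings that also use $\operatorname{prox}_{\alpha f}$.

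## 3. A RIEMANNIAN PROXIMAL SPLITTING METHOD

The method below has two versions. Option A uses the proximal mapping of $f$, while Option B accesses $f$ only through its gradient.

For Option B, fix in advance a function $f_{p,v}\in\mathscr F(\omega,G)$ with $\operatorname{grad}f_{p,v}(p)=v$, for each pair $(p,v)$ for which such a function exists. This choice depends only on $\mathscr M$, $\omega$ and $G$. In $\mathbb R^n$, one can take affine functions.

**Algorithm 1.**

**Step 0.** (Initialization) Set $\alpha=\ell/(8G)$, $N=\lceil8T\rceil=\lceil D^2/(\alpha\varepsilon)\rceil$, $\bar x_0=x_0$ and $k=0$.

**Step 1.** (Smooth step)

- *Option A.* Set $\hat x_k=\operatorname{prox}_{\alpha f}(x_k)$.
- *Option B.* Set $p^0=x_k$. For $j=0,1,2$, compute $v^j=\operatorname{grad}f(p^j)$ and $p^{j+1}=\operatorname{prox}_{\alpha f_{p^j,v^j}}(x_k)$. Set $\hat x_k=p^3$.

**Step 2.** (Proximal step) Set $x_{k+1}=\operatorname{prox}_{\alpha g}(\hat x_k)$.

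**Step 3.** (Averaging) Set $\bar x_{k+1}=\exp_{\bar x_k}\big(\frac1{k+1}\exp_{\bar x_k}^{-1}x_{k+1}\big)$ and $k\leftarrow k+1$. If $k=N$, output $\bar x_N$. Otherwise go to Step 1.

The functions required in Option B exist, since $f$ itself is a candidate. Computing their proximal points requires no further information about $f$ or $g$. We make no claim about the arithmetic cost of that computation.

**Lemma 3.1.** *Let $f\in\mathscr F(\omega,G)$, $\alpha=\ell/(8G)$ and $p=\operatorname{prox}_{\alpha f}(x)$. Then, for every $y\in\mathscr M$,*

$$f(y)\le f(p)+\frac{d^2(x,p)+d^2(p,y)}{2\alpha}+\frac\varepsilon4.$$

*Proof.* Put $a=\|\operatorname{grad}f(p)\|$ and $e=d(p,y)$. By (2.1), $d(x,p)=\alpha a\le\ell/8$. We must bound

$$E:=f(y)-f(p)-\frac{\alpha^2a^2+e^2}{2\alpha}.$$

If $\omega(\ell)\ge G/4$, then $E\le Ge-e^2/(2\alpha)\le\alpha G^2/2=\ell G/16\le\varepsilon/4$.

Suppose that $\omega(\ell)<G/4$. Integrating along the geodesic from $p$ to $y$ gives $f(y)\le f(p)+ae+e\,\omega(e)$. Hence

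$$E\le e\,\omega(e)-\frac{(e-\alpha a)^2}{2\alpha}.$$

If $e\le\ell/4$, this is at most $\varepsilon/4$. If $e>\ell/4$, then $e-\alpha a\ge e/2$ and $\omega(e)\le(4e/\ell)\,\omega(\ell/4)\le Ge/\ell$. Therefore $E\le Ge^2/\ell-e^2/(8\alpha)=0$. □

**Proposition 3.1.** *Let $f\in\mathscr F(\omega,G)$ and let $g$ be admissible. Algorithm 1 outputs an $\varepsilon$-solution in each of the following cases:*

(i) *Option A is used;*

(ii) *Option B is used, $\omega(t)=Lt$, and $\varepsilon\le\min\{LD^2,\,G^4/(L^3D^2)\}$.*

*Proof.* (i) Apply (2.2) to $f$ at $x_k$ and to $g$ at $\hat x_k$, both with $z=x^*$. Adding the two inequalities and using Lemma 3.1 with $y=x_{k+1}$, we get

$$F(x_{k+1})-F^*\le\frac{d^2(x_k,x^*)-d^2(x_{k+1},x^*)}{2\alpha}+\frac\varepsilon4.\tag{3.1}$$

By convexity, $F(\bar x_N)\le\frac1N\sum_{k=1}^NF(x_k)$. Summing (3.1) yields

$$F(\bar x_N)-F^*\le\frac{D^2}{2\alpha N}+\frac\varepsilon4\le\frac{3\varepsilon}4.$$

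(ii) Here $\ell=\sqrt{\varepsilon/L}\le D$. The geometric mean of the two bounds on $\varepsilon$ gives $\varepsilon\le G^2/L$. Thus $T\ge1$ and $N\le2D^2/(\alpha\varepsilon)$.

Let $p_k=\operatorname{prox}_{\alpha f}(x_k)$. The objective defining $p^{j+1}$ is $\alpha^{-1}$-strongly convex. Its gradient at $p_k$ equals $\operatorname{grad}f_{p^j,v^j}(p_k)-\operatorname{grad}f(p_k)$, which has norm at most $2L\,d(p^j,p_k)$. It follows that $d(p^{j+1},p_k)\le2\alpha L\,d(p^j,p_k)$, and so

$$d(\hat x_k,p_k)\le(2\alpha L)^3\alpha G=\frac{\alpha\varepsilon}{64}\,\frac{\sqrt{L^3\varepsilon}}{G^2}\le\delta:=\frac{\alpha\varepsilon}{64D}.$$

Apply (3.1) to the exact successor $\operatorname{prox}_{\alpha g}(p_k)$ of $x_k$. Since $\operatorname{prox}_{\alpha g}$ is nonexpansive,

$$d(x_{k+1},x^*)\le\sqrt{d^2(x_k,x^*)+\alpha\varepsilon/2}+\delta.$$

By induction, $d(x_k,x^*)\le\sqrt{D^2+k\alpha\varepsilon/2}+k\delta\le3D/2$ for $k\le N$.

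Consequently, $p_k$ and $\hat x_k$ both lie within $2D$ of $x^*$ and within $4D$ of $x_{k+1}$. Replacing $\hat x_k$ by $p_k$ in inequality (2.2) for $g$ therefore costs at most $(4D\delta+8D\delta)/(2\alpha)\le\varepsilon/4$. So (3.1) holds with $\varepsilon/2$ in place of $\varepsilon/4$, and we conclude as in (i). □

## 4. A FAMILY OF HARD PROBLEMS

In this section, we construct one manifold, one function $f$, and a family of functions $g_\sigma$ indexed by $\sigma\in[0,1)$. Solving the problem requires learning a number of digits of $\sigma$ proportional to $T$, while each oracle call reveals only a bounded number of new digits. We assume:

**(A)** $\ \ell\le10^{-4}D$ and $\omega(\ell)\le G$.

Then $T=GD^2/(\ell^2\omega(\ell))\ge10^8$. Define

$$R=\frac D2,\quad\Lambda=600\,\ell,\quad b=\frac{\omega(\ell)}{150},\quad\beta=\frac\Lambda R,\quad r=\beta b,\quad\theta=\frac{4r}G,$$

$$n=\Big\lfloor\frac1{40\beta\theta}\Big\rfloor=\Big\lfloor\frac T{1\,536\,000}\Big\rfloor,\quad\eta=\frac Rn,\quad K=\lceil e^{16n}\rceil,\quad\kappa=\frac{\log K}\eta.$$

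These numbers satisfy $n\ge64$, $\beta\le1$, $b\le G/150$, $\theta\le1/4$, and

$$b\Lambda=rR=4\varepsilon,\qquad\eta\ge40\theta\Lambda,\qquad K\ge\frac1\theta,\qquad\frac1\kappa\le\frac{\eta^2}{16R}\le\frac R{64}.\tag{4.1}$$

The third relation follows from $1/\theta<40(n+1)$.

### 4.1. The manifold and the smooth term.

Choose a smooth function $q:\mathbb R\to[0,\infty)$ such that

$$q=0\text{ on }(-\infty,0],\qquad q'=16b\text{ on }[\Lambda,\infty),\qquad0\le q''\le32b/\Lambda.$$

Define $\Theta$ by

$$\Theta(0)=0,\qquad\Theta'=\frac{\beta q'}{G-(1+\beta^2)q'}.$$

The denominator is at least $G/2$. Hence $\Theta$ is smooth, convex and nonnegative, vanishes on $(-\infty,0]$, and satisfies

$$0\le\Theta'\le\frac{32b}G,\qquad\Theta'\ge4\theta\ \text{ on }[\Lambda,\infty).\tag{4.2}$$

On the Euclidean plane with coordinates $(t,u)$, put

$$\zeta=\beta u-t-5\Lambda,\qquad f=Gt+q(\zeta),\qquad I=u+\Theta(\zeta),\qquad w=\kappa^{-1}e^{\kappa I}.$$

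The functions $f$, $I$ and $w$ are convex on the plane. Writing $\nabla$ for the Euclidean gradient, we have

$$\nabla f=(G-q',\,\beta q'),\qquad\nabla I=(-\Theta',\,1+\beta\Theta'),\qquad\langle\nabla f,\nabla I\rangle=0.\tag{4.3}$$

Let $\mathscr M$ be $\mathbb R^3$, with coordinates $(t,u,s)$ and metric

$$dt^2+du^2+w(t,u)^2\,ds^2.$$

The initial point is $x_0=(0,0,0)$.

We use the standard facts on warped products from [9]. The metric is complete, because the base and the fiber are complete. Every tangent plane has an orthonormal basis $X,\,Y+V$, with $X,Y$ tangent to the base and $V$ tangent to the fiber. Its sectional curvature is

$$-\frac{\nabla^2w(X,X)}w\,\|V\|^2\le0.\tag{4.4}$$

Thus $\mathscr M$ is a Hadamard manifold. A smooth function $\varphi(t,u)$ has Riemannian Hessian

$$\operatorname{Hess}\varphi=\nabla^2\varphi+\kappa\langle\nabla I,\nabla\varphi\rangle\,w^2ds^2.\tag{4.5}$$

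Along a geodesic, $w^2\dot s$ is constant. With $v=w|\dot s|$, the geodesic equations give

$$(\ddot t,\ddot u)=\kappa v^2\,\nabla I,\qquad\dot v=-\kappa v\dot I.\tag{4.6}$$

By (4.3) and (4.6), both $-t$ and $u$ are convex on $\mathscr M$.

**Lemma 4.1.** *On $\mathscr M$, the function $f$ belongs to $\mathscr F(\omega,G)$.*

*Proof.* By (4.3),

$$\|\operatorname{grad}f\|^2=G^2-q'\big(2G-(1+\beta^2)q'\big)\le G^2.$$

By (4.3) and (4.5), $\operatorname{Hess}f=q''\,d\zeta^2$. Thus $f$ is convex, and its gradient is Lipschitz continuous with constant $64b/\Lambda\le\omega(\ell)/\ell$.

We also need a bound for distant points. Along any geodesic segment $\gamma$, with parameter $\tau$,

$$\int\kappa v\,d\tau\le\pi.\tag{4.7}$$

This is trivial if $v\equiv0$. Otherwise $v>0$ everywhere. The Euclidean convexity of $I$, the bound $\|\nabla I\|\ge1$ and (4.6) give $\ddot I\ge\kappa v^2$. Hence

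$$\frac d{d\tau}\arctan\frac{\dot I}v=\frac{v\ddot I+\kappa v\dot I^2}{v^2+\dot I^2}\ge\kappa v,$$

which proves (4.7).

By (4.5), the covariant derivative of $\operatorname{grad}t$ along $\gamma$ has norm $\kappa\Theta'v$. Write $\operatorname{grad}f=G\operatorname{grad}t+q'\operatorname{grad}\zeta$, where the last term has norm at most $16\sqrt2\,b$. From (4.2) and (4.7), for all $x,y\in\mathscr M$,

$$\|\operatorname{grad}f(y)-\mathscr P_{x,y}\operatorname{grad}f(x)\|\le32\pi b+32\sqrt2\,b\le150\,b=\omega(\ell).$$

The left-hand side is therefore at most $\omega(\ell)\min\{1,d(x,y)/\ell\}$. By concavity and monotonicity of $\omega$, this is at most $\omega(d(x,y))$. □

### 4.2. The nonsmooth terms.

Let $\mathbb H$ be the $(u,s)$-plane with metric $du^2+\kappa^{-2}e^{2\kappa u}ds^2$. In the coordinates $(s,e^{-\kappa u})$, this is the upper half-plane of curvature $-\kappa^2$. For $\sigma\in[0,1)$, set

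$$\rho_\sigma=\sqrt{(s-\sigma)^2+e^{-2\kappa u}},\qquad m_\sigma=-\frac1\kappa\log\rho_\sigma\le u.$$

Note that $m_\sigma<j\eta$ if and only if $\rho_\sigma>K^{-j}$. The functions $u$ and $u-2m_\sigma$ are Busemann functions of the boundary points $\infty$ and $\sigma$. They are therefore convex and $1$-Lipschitz on $\mathbb H$.

We denote by $[\sigma]_j=K^{-j}\lfloor K^j\sigma\rfloor$ the truncation of $\sigma$ to $j$ digits in base $K$.

**Lemma 4.2.** *There are convex $1$-Lipschitz functions $h_\sigma:\mathbb H\to\mathbb R$, $\sigma\in[0,1)$, such that:*

(i) *$h_\sigma\ge-m_\sigma-R/32$ everywhere, and $h_\sigma(R,\sigma)\le-23R/32$;*

(ii) *if $1\le j\le n-2$ and $[\sigma']_{j+4}=[\sigma]_{j+4}$, then $h_{\sigma'}=h_\sigma$ on $\{m_\sigma<j\eta\}$.*

*Proof.* Let $\chi(m)=m-m^2/(8R)$. For $i=0,\dots,n$, its tangent line at $i\eta$ is

$$\chi_i(m)=\chi(m)+\frac{(m-i\eta)^2}{8R}=\Big(1-\frac i{4n}\Big)m+\frac{i^2\eta^2}{8R}.$$

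Put $\sigma_i=[\sigma]_{i+3}$ for $i<n$ and $\sigma_n=\sigma$, and define

$$\varphi_i=u-2\chi_i(m_{\sigma_i}).$$

Up to an additive constant, $\varphi_i$ is a convex combination of $u$ and $u-2m_{\sigma_i}$. Hence it is convex and $1$-Lipschitz.

Write $m=m_\sigma$. If $m<(i+2)\eta$, then $|\rho_{\sigma_i}-\rho_\sigma|\le K^{-i-3}\le\rho_\sigma/2$, so $|m_{\sigma_i}-m|\le1/\kappa$. Thus, whenever $i=n$ or $m<(i+2)\eta$,

$$\Big|\varphi_i-u+2\chi(m)+\frac{(m-i\eta)^2}{4R}\Big|\le\frac2\kappa.\tag{4.8}$$

For $i<n$ and $m<(i+2)\eta$, the difference $\varphi_{i+1}-\varphi_i$ is therefore within $4/\kappa\le\eta^2/(4R)$ of $\eta\big(2m-(2i+1)\eta\big)/(4R)$. It follows that

$$\varphi_{i+1}>\varphi_i\ \text{ if }(i+1)\eta<m<(i+2)\eta,\qquad\varphi_{i+1}<\varphi_i\ \text{ if }m<i\eta.\tag{4.9}$$

Cover $\mathbb R$ by the intervals $J_0=(-\infty,2\eta)$, $J_k=(k\eta,(k+2)\eta)$ for $0<k<n$, and $J_n=(n\eta,\infty)$. Define

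$$h_\sigma=\max_{k\le i\le n}\varphi_i\qquad\text{on the open set }\{m\in J_k\}.$$

Only consecutive intervals overlap, and the definitions agree on the overlaps by the first part of (4.9). Locally, $h_\sigma$ is a maximum of convex $1$-Lipschitz functions. It is therefore convex and $1$-Lipschitz.

(i) For $m\in J_k$ we have $\chi_k(m)\le m$. By (4.8) and $u\ge m$,

$$h_\sigma\ge\varphi_k\ge u-2m-2/\kappa\ge-m-R/32.$$

At $(u,s)=(R,\sigma)$ we have $m=R$, and (4.8) gives $h_\sigma\le R-2\chi(R)+2/\kappa\le-23R/32$.

(ii) Consider a point with $m_\sigma<j\eta$. As above, $|m_{\sigma'}-m_\sigma|\le1/\kappa<\eta$. Hence $m_\sigma$ and $m_{\sigma'}$ belong to a common interval $J_k$ with $k\le j$, and both are smaller than $(j+1)\eta$. By the second part of (4.9), both maxima can be restricted to $k\le i\le j+1$. For these indices, $\sigma_i=\sigma_i'$. □

We regard $\rho_\sigma$, $m_\sigma$ and $h_\sigma$ as functions on $\mathscr M$ through the projection $(t,u,s)\mapsto(u,s)$. This projection is $1$-Lipschitz, because $I\ge u$. On the open set $\{\zeta<0\}$, the metric of $\mathscr M$ is that of $\mathbb R\times\mathbb H$.

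With $d_0=d(\cdot,x_0)$, define

$$\psi=b|t|+2rd_0-12\varepsilon,\qquad g_\sigma=-Gt+\max\{\psi,\,rh_\sigma\}+\frac\varepsilon{2R^2}\,d_0^2,$$

$$F_\sigma=f+g_\sigma,\qquad Z=\{|t|+\beta d_0\le4\Lambda\}.$$

Since $|u|\le d_0$, we have

$$-9\Lambda\le\zeta\le-\Lambda\quad\text{and}\quad d_0\le4R\qquad\text{on }Z.\tag{4.10}$$

**Lemma 4.3.** *The following statements hold:*

(i) *outside $Z$, the function $g_\sigma$ does not depend on $\sigma$;*

(ii) *$g_\sigma$ is $(4\varepsilon/D^2)$-strongly convex;*

(iii) *$F_\sigma(x_0)\le4\varepsilon$ and $\{F_\sigma\le F_\sigma(x_0)\}\subset\{d_0\le D\}$;*

(iv) *$-12\varepsilon\le\min F_\sigma<-9\varepsilon/4$, and no point with $m_\sigma<R/4$ is an $\varepsilon$-solution.*

*Proof.* Let $z_\sigma=(0,R,\sigma)$. Moving from $x_0$ first in $s$ and then in $u$ shows that $d_0(z_\sigma)\le R+1/\kappa\le65R/64$. By Lemma 4.2(i) and the Lipschitz property, $h_\sigma\le d_0+R$ on $\mathscr M$.

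(i) Outside $Z$, we have $b|t|+rd_0>16\varepsilon$. Hence $\psi>rd_0+4\varepsilon\ge rh_\sigma$.

(ii) The function $-Gt+b|t|=\max\{-(G-b)t,\,-(G+b)t\}$ is convex, and so is $-Gt+\psi$. The function $-Gt+rh_\sigma$ is locally convex on the product region $\{\zeta<0\}$. The maximum of $-Gt+\psi$ and $-Gt+rh_\sigma$ is thus locally convex on $\{\zeta<0\}$. By the proof of (i), it equals $-Gt+\psi$ on $\mathscr M\setminus Z$. These two open sets cover $\mathscr M$, by (4.10). The quadratic term supplies the modulus $\varepsilon/R^2=4\varepsilon/D^2$.

(iii) We have

$$F_\sigma=q(\zeta)+\max\{\psi,\,rh_\sigma\}+\frac\varepsilon{2R^2}\,d_0^2.$$

Thus $F_\sigma(x_0)\le rR=4\varepsilon$, while $F_\sigma\ge2rd_0-12\varepsilon$ everywhere. On the initial sublevel set, $d_0\le8\varepsilon/r=D$.

(iv) The lower bound on $\min F_\sigma$ follows from $\psi\ge-12\varepsilon$. At $z_\sigma$ we have $q(\zeta)=0$, $\psi\le-31\varepsilon/8$ and $rh_\sigma\le-23\varepsilon/8$, and the quadratic term is smaller than $5\varepsilon/8$. Hence $F_\sigma(z_\sigma)<-9\varepsilon/4$. If $m_\sigma<R/4$, then Lemma 4.2(i) gives $F_\sigma\ge rh_\sigma\ge-9\varepsilon/8$. □

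### 4.3. The information in a proximal step.

The next lemma is the central estimate. At a point of $Z$, every subgradient of $g_\sigma$ is nearly parallel to $-\operatorname{grad}f$. The gradient lines of $f$ bend after a distance of order $\ell$, and the level sets of $w$ bend with them. A geodesic does not follow this bend, so it enters a region where $w$ is large and $s$ can barely change.

**Lemma 4.4.** *Let $\hat x=(\hat t,\hat u,\hat s)\in\mathscr M$, $\alpha>0$ and $y=\operatorname{prox}_{\alpha g_\sigma}(\hat x)$. If $y\in Z$, then*

$$|\hat s-\sigma|\le K^3\rho_\sigma(y).$$

*Proof.* By (2.1), $\hat x=\exp_y(\alpha\xi)$ for some $\xi\in\partial g_\sigma(y)$. By (4.10), the metric is a product near $y$, and the gradient of the quadratic term at $y$ has norm at most $4\varepsilon/R=r$.

The directional derivative of $g_\sigma$ at $y$ is therefore at most $3r$ in every unit direction orthogonal to $\partial_t$. In the direction $\partial_t$, it is at most $-G+b+3r\le-3G/4$. Consequently, $\langle\xi,\partial_t\rangle\le-3G/4$, and the component of $\xi$ orthogonal to $\partial_t$ has norm at most $3r$.

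Let $(t(\tau),u(\tau),s(\tau))$, $\tau\ge0$, be the unit-speed ray from $y$ through $\hat x$. We have shown that

$$\dot u(0)\ge-\theta,\qquad\dot t(0)\le-\sqrt{1-\theta^2}\le-\tfrac34.$$

Since $u$ and $-t$ are convex, these bounds persist for all $\tau\ge0$. Hence $\dot\zeta=\beta\dot u-\dot t\ge1/2$. By (4.10), $\zeta\ge\Lambda$ for $\tau\ge20\Lambda$.

From $\dot I=\dot u+\Theta'(\zeta)\dot\zeta$ and (4.2), we obtain $\dot I\ge-\theta$ for all $\tau\ge0$, and $\dot I\ge\theta$ for $\tau\ge20\Lambda$. Since $I(0)=u(0)$, it follows that

$$I(\tau)\ge u(0)-40\theta\Lambda+\theta\tau\ge u(0)-\eta+\theta\tau\qquad\forall\tau\ge0.$$

The ray has unit speed, so $|\dot s|\le1/w=\kappa e^{-\kappa I}$. Using $e^{\kappa\eta}=K$ and (4.1), we get

$$|\hat s-s(0)|\le\int_0^\infty\kappa e^{-\kappa I(\tau)}\,d\tau\le\frac K\theta\,e^{-\kappa u(0)}\le K^2\rho_\sigma(y).$$

The result follows from $|s(0)-\sigma|\le\rho_\sigma(y)$ and $K^2+1\le K^3$. □

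**Lemma 4.5.** *Let $1\le j\le n-5$, and let $\hat x=(\hat t,\hat u,\hat s)$ satisfy $|\hat s-\sigma|>K^{-j}$. Suppose that $[\sigma']_{j+7}=[\sigma]_{j+7}$. Then, for every $\alpha>0$, the functions $g_\sigma$ and $g_{\sigma'}$ coincide near $\hat x$ and near $y=\operatorname{prox}_{\alpha g_\sigma}(\hat x)$. Moreover, they give the same answer to the call $(\hat x,\alpha)$.*

*Proof.* By Lemmas 4.2(ii) and 4.3(i), the two functions coincide on the open set

$$W=(\mathscr M\setminus Z)\cup\{\rho_\sigma>K^{-j-3}\}.$$

This set contains $\hat x$, since $\rho_\sigma(\hat x)\ge|\hat s-\sigma|$. It contains $y$ by Lemma 4.4. Hence $y$ is a local minimizer of the strongly convex function $g_{\sigma'}+d^2(\cdot,\hat x)/(2\alpha)$, so $y=\operatorname{prox}_{\alpha g_{\sigma'}}(\hat x)$. Values and subdifferentials of convex functions are determined locally, so the rest of the answer also agrees. □

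## 5. COMPLEXITY ANALYSIS

We can now prove the main results. The first is the lower bound, and the second combines it with Section 3.

**Theorem 5.1.** *Assume* **(A)**. *There exist a three-dimensional Hadamard manifold, a point $x_0$, a smooth function $f\in\mathscr F(\omega,G)$, and real-valued $(4\varepsilon/D^2)$-strongly convex functions $g_\sigma$, $\sigma\in[0,1)$, with the following properties:*

(i) *the initial sublevel set of each $f+g_\sigma$ lies within distance $D$ of $x_0$, so each $g_\sigma$ is admissible;*

(ii) *for every method making at most $10^{-8}GD^2/(\varepsilon\ell)$ calls, there is a $\sigma$ for which it outputs an $\varepsilon$-solution with probability smaller than $1/2$.*

*Proof.* Take the objects of Section 4. By Lemmas 4.1 and 4.3, only (ii) remains to be proved. Put $N=\lfloor10^{-8}T\rfloor\ge1$. Then $32(N+1)\le64N\le n$.

First consider a deterministic method. We may assume that it makes exactly $N$ calls. When it is run on $g_\sigma$, let $s_k(\sigma)$ be the $s$-coordinate of its $k$-th query point, and let $s_{N+1}(\sigma)$ be that of its output. Define

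$$S_0=[0,1),\qquad S_k=\{\sigma\in S_{k-1}:|s_k(\sigma)-\sigma|>K^{-8k}\},\quad1\le k\le N+1.$$

Let $0\le k\le N$, $\sigma\in S_k$ and $[\sigma']_{8k+7}=[\sigma]_{8k+7}$. Apply Lemma 4.5 successively to the calls $i=1,\dots,k$, with $j=8i$. The runs on $g_\sigma$ and $g_{\sigma'}$ receive the same first $k$ answers, so $s_{k+1}(\sigma')=s_{k+1}(\sigma)$.

Partition $[0,1)$ into intervals of length $K^{-8k-7}$ according to the first $8k+7$ digits. We have just shown that $s_{k+1}$ is constant on each interval that meets $S_k$. Passing from $S_k$ to $S_{k+1}$ therefore removes from that interval a set of measure at most $2K^{-8k-8}$. Thus $S_k\setminus S_{k+1}$ has measure at most $2/K$, and the complement of $S_{N+1}$ has measure at most

$$\frac{2(N+1)}K\le n\,e^{-16n}<\frac14.$$

For $\sigma\in S_{N+1}$, the output satisfies $m_\sigma<8(N+1)\eta\le R/4$. By Lemma 4.3(iv), it is not an $\varepsilon$-solution.

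For a randomized method, apply this argument to each value of the random seed. By Fubini's theorem, the success probability averaged over $\sigma\in[0,1)$ is at most $1/4$. This proves (ii). □

**Theorem 5.2.** *Let $\ell\,\omega(\ell)=\varepsilon$, and assume that $\ell\le10^{-4}D$ and $\omega(\ell)\le G$. Then*

$$10^{-8}\,\frac{GD^2}{\varepsilon\ell}\le N(\varepsilon)\le9\,\frac{GD^2}{\varepsilon\ell}.$$

*In particular, if $\omega(t)=Lt^\nu$ with $0<\nu\le1$, then in this range*

$$N(\varepsilon)=\Theta\Big(L^{\frac1{1+\nu}}\,GD^2\,\varepsilon^{-\frac{2+\nu}{1+\nu}}\Big).$$

*Suppose further that $\nu=1$ and $\varepsilon\le\min\{10^{-8}LD^2,\,G^4/(L^3D^2)\}$. If $f$ is available only through its values and gradients, and calls to both oracles are counted, then the complexity is still $\Theta(\sqrt L\,GD^2\varepsilon^{-3/2})$.*

*Proof.* The first assertion follows from Theorem 5.1 and Proposition 3.1(i). The second is the case $\ell=(\varepsilon/L)^{1/(1+\nu)}$.

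For the last assertion, restricting the access to $f$ preserves the lower bound. The upper bound follows from Proposition 3.1(ii), since Option B uses three gradients and one proximal call per iteration. □

**Corollary 5.1.** *Restrict Definition 2.2 to $\mu$-strongly convex functions $g$. Assume that $4\varepsilon\le\mu D^2$, $\mu\ell\le10^{-8}\omega(\ell)$ and $\omega(\ell)\le G$. Then*

$$N(\varepsilon)=\Theta\Big(\frac G{\mu\ell}\Big).$$

*For $\omega(t)=Lt$, this is $\Theta\big(\sqrt L\,G/(\mu\sqrt\varepsilon)\big)$.*

*Proof.* Put $Y=G/(\mu\ell)\ge1$. Apply Theorem 5.1 with $2\sqrt{\varepsilon/\mu}\le D$ in place of $D$. Assumption **(A)** holds because $\ell^2\le10^{-8}\varepsilon/\mu$. We obtain $N(\varepsilon)\ge4\cdot10^{-8}\,Y$.

For the upper bound, first compute $y=\operatorname{prox}_{\alpha g}(x_0)$ with $\alpha=\mu D^2/G^2$. By (2.2),

$$F(y)-F^*\le G\,d(y,x^*)-\frac\mu2d^2(y,x^*)+\frac{D^2}{2\alpha}\le\frac{G^2}\mu.$$

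Let $\varepsilon_j=2^j\varepsilon$, and let $J\ge0$ be the least integer with $\varepsilon_J\ge G^2/\mu$. Since $G^2/(\mu\varepsilon)\le Y^2$, we have $J\le1+2\log_2Y$. Define $\ell_j$ by $\ell_j\,\omega(\ell_j)=\varepsilon_j$. As $\omega(t)/t$ is nonincreasing, $\ell_j\ge2^{j/2}\ell$.

By strong convexity, an $\varepsilon_{j+1}$-solution lies within $2\sqrt{\varepsilon_j/\mu}$ of $x^*$. Proposition 3.1(i) turns it into an $\varepsilon_j$-solution with $\lceil32G/(\mu\ell_j)\rceil$ calls. Doing this for $j=J-1,\dots,0$ uses in total at most

$$1+J+32\,Y\sum_{j\ge0}2^{-j/2}=O(Y)$$

calls. □

**Corollary 5.2.** *Restrict Definition 2.2 to indicator functions of closed convex sets, so that proximal steps are metric projections. If $\ell\le10^{-5}D$ and $\omega(\ell)\le G/2$, then $N(\varepsilon)=\Theta\big(GD^2/(\varepsilon\ell)\big)$. The lower bound holds in dimension four.*

*Proof.* The upper bound is Proposition 3.1(i). For the lower bound, take the objects of Section 4. On $\mathscr M\times\mathbb R$, minimize $\tilde f(x,a)=f(x)+Ga$ over

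$$C_\sigma=\{(x,a):g_\sigma(x)\le Ga\},$$

starting from the feasible point $(x_0,4\varepsilon/G)$. Then $\tilde f\in\mathscr F(\omega,2G)$, and the first component of any $\varepsilon$-solution is an $\varepsilon$-solution for $F_\sigma$.

Let $x^*$ minimize $F_\sigma$. Since $f(x_0)=0$, Lemma 4.3 gives

$$|g_\sigma(x^*)-4\varepsilon|\le GD+16\varepsilon\le\tfrac32GD.$$

Hence the minimizer $(x^*,g_\sigma(x^*)/G)$ lies within $2D$ of the initial point.

We check that Lemma 4.5 carries over to a query $(\hat x,\hat a)$. Under its hypotheses, $C_\sigma$ and $C_{\sigma'}$ coincide near the query. This settles the case of a feasible query. Otherwise, the first component $y$ of the projection minimizes

$$d^2(\cdot,\hat x)+\big(\max\{g_\sigma/G-\hat a,\,0\}\big)^2.$$

The optimality condition shows that $g_\sigma(y)/G>\hat a$ and that $y=\operatorname{prox}_{\alpha g_\sigma}(\hat x)$, where $\alpha=(g_\sigma(y)/G-\hat a)/G$. By Lemma 4.5, the two convex sets coincide near the projection as well. They therefore give the same answer.

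The proof of Theorem 5.1 now applies unchanged. Performing the construction with $G/2$ and $D/2$ gives $N(\varepsilon)\ge10^{-9}GD^2/(\varepsilon\ell)$. □

**Remark 5.1.** The manifold in Theorem 5.1 depends on $\varepsilon$, and its curvature is only polynomially large. Indeed, $\|\nabla I\|\le2$, $\|\nabla^2I\|\le2/R\le\kappa$ and $\kappa\le34n^2/D$. By (4.4), the sectional curvature is at least $-5\kappa^2\ge-T^4/D^2$. Thus, for Lipschitz gradients, even an $O(1/\varepsilon)$ bound with polylogarithmic dependence on the curvature is impossible.

**Remark 5.2.** Theorem 5.1 separates the two subproblems in the introduction. Let $\omega(t)=Lt$, and solve (1.2) globally with $\alpha=1/L$. Smoothness and convexity of $f$ give

$$F(x_{k+1})\le F(z)+\frac L2d^2(x_k,z)\qquad\forall z\in\mathscr M.$$

As in [18, 21], choose $z$ on the geodesic from $x_k$ to $x^*$, here at the fraction $2/(k+2)$. On our instances, induction yields $F(x_k)-F^*\le8LD^2/(k+2)$ for $k\ge1$. So $O(1/\varepsilon)$ solutions of (1.2) suffice, whereas $\Omega(\varepsilon^{-3/2})$ proximal evaluations are necessary.

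## 6. CONCLUSION

For convex composite problems whose smooth term has a bounded gradient with a concave modulus of continuity, we found the optimal number of proximal evaluations, for small $\varepsilon$ and in the worst case over Hadamard manifolds. With a Lipschitz gradient, the best curvature-free error after $N$ oracle calls has order $N^{-2/3}$. The dependence on curvature in the known $O(1/N)$ estimates therefore cannot be removed by any method in this oracle model.

Two questions remain open here: the optimal bound under a prescribed lower curvature bound, and the optimal number of gradient evaluations when the gradient is not Lipschitz continuous.
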